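# A SQUARE LAW FOR ADAPTIVE ESTIMATION OF NONLINEAR FUNCTIONALS OVER CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

Efromovich and Low showed that, over Lipschitz classes, the integral of a squared density can be estimated adaptively at no cost in the regular case, where efficient estimators exist, and at a logarithmic cost otherwise. We ask what adaptation costs when the classes are general convex sets of densities.

For closed convex models with bounded relative entropy, and any functional that is Lipschitz in Hellinger distance on their union, adaptation at most squares the sample size, up to logarithms: a rate $n^{-a}$, $a\le 1/2$, on each model yields the exponent $a/2$ for a single estimator. For $\int f^2$ and densities bounded above and away from zero, cross validation yields the exponent $a/(2-a)$. Neither exponent can be improved in general, even for two models. In particular, there are two convex models, each admitting an efficient estimator of $\int f^2$, on whose union the minimax rate is $n^{-1/3}$ up to logarithms. For an indefinite quadratic functional the corresponding rate is $n^{-1/4}$.

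*AMS 2020 subject classifications.* Primary 62G05; secondary 62C20, 62G20.

*Key words and phrases.* Adaptation, convex model, cross validation, nonlinear functional.

## 1. Introduction.

We observe independent $X_1,\dots,X_n$ with a common density $f$ on $[0,1]$ and wish to estimate a real functional $T(f)$. By a *model* we mean a nonempty convex set of densities that is closed in $L_1$. For any set $\mathcal F$ of densities, write
$$r(\hat T,\mathcal F)=\sup_{f\in\mathcal F}\big[E_f(\hat T-T(f))^2\big]^{1/2},\qquad R_n(T,\mathcal F)=\inf_{\hat T}r(\hat T,\mathcal F),$$
where the infimum is over estimators based on $n$ observations. Our main examples are
$$\theta(f)=\int_0^1 f^2(x)\,dx,\qquad \tau(f)=\int_0^1 f(x)f(1-x)\,dx.$$
Both have the form $\langle f,Af\rangle$, where $A$ is the identity or the reflection about $1/2$. For such a functional we call $\hat T_n$ *efficient* on $\mathcal F$ if it attains the nonparametric information bound uniformly, that is,
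$$\sup_{f\in\mathcal F}\big|nE_f(\hat T_n-T(f))^2-4\operatorname{Var}_f\big(Af(X_1)\big)\big|\to0.\tag{1.1}$$

For $0<\beta<1$, let $\mathscr L(\beta)$ be the class of densities with $|f(x)-f(y)|\le|x-y|^\beta$ and $f(0)=f(1)$. Bickel and Ritov (1988) found that $\theta$ can be estimated efficiently when the smoothness $\beta$ exceeds $1/4$, and at the best rate $n^{-4\beta/(4\beta+1)}$ otherwise. They conjectured that cross validation would remove the need to know $\beta$. Efromovich and Low (1996a, b) showed that one estimator is efficient for all $\beta>1/4$, while for $\beta<1/4$ adaptation costs a logarithmic factor.

Laurent and Massart (2000), Cai and Low (2006), Giné and Nickl (2008), Liu, Mukherjee, Robins and Tchetgen Tchetgen (2021) and Cleanthous, Georgiadis and Lepski (2024) treat other smoothness scales and other functionals. In these works the price of adaptation is again at most logarithmic.

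Behind the conjecture lies a question that does not involve smoothness. If a functional can be estimated well in each of several models, how well can it be estimated when the correct model is not known? We determine the worst-case exponent. Suppose that the rate on each model is $n^{-a}$, where $0<a\le1/2$.

(i) If $\int f\ln f$ is bounded and $T$ is Lipschitz in Hellinger distance on the union of countably many models, then one estimator has rate $(\sqrt n/\ln n)^{-a}$ on each of them (Theorem 1). The models need not be nested, and $T$ need not be differentiable.

(ii) If $T=\theta$ and the densities are bounded above and away from zero, then cross validation has the better rate $n^{-a/(2-a)}$ (Theorem 2).

(iii) Both exponents are sharp. There are pairs of models on which no estimator improves on $a/2$ for $\tau$, or on $a/(2-a)$ for $\theta$. When $a=1/2$, each model in the pair admits an efficient estimator, and the exponents on the union are $1/4$ and $1/3$ (Theorem 3).

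(iv) For $\theta$, a polynomial loss in the regular case can occur even when one of the two models is $\mathscr L(\beta)$, for any $1/4<\beta<3/4$ (Theorem 4).

Thus free adaptation in the regular case is a special property of the usual smoothness scales. Over general convex models as in (ii), the method proposed by Bickel and Ritov has the best exponent that can be guaranteed, although here it selects a density estimate rather than a bandwidth.

The closest general theory concerns linear functionals in white noise. Cai and Low (2004) showed that the minimax rate on a finite union of pairwise intersecting convex sets is given by the modulus of continuity on the union. Polynomial losses can occur there [Cai and Low (2005)], but only when that modulus is larger than the individual moduli. In our examples the modulus on the union is at most linear, so the loss has a different cause.

Balakrishnan, Kennedy and Wasserman (2023) proved that first-order estimators of quadratic functionals are optimal when only the accuracy of a pilot estimate is assumed. Theorems 2 and 3 show that a first-order estimator can have the optimal exponent even when $f$ lies in one of two known convex models, in each of which a second-order estimator is efficient.

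Below, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|$ is the $L_2$ norm.

## 2. Main results.

### 2.1. Adaptation at most squares the sample size.

Let $K(f,g)=\int f\ln(f/g)$ and $d_H(f,g)=\|\sqrt f-\sqrt g\|$, so that $d_H^2\le K$. For a Borel functional $T$ on a union of models $\mathcal F_j$, put
$$\omega(\varepsilon)=\sup\Big\{|T(f)-T(g)|:\ f,g\in\bigcup_j\mathcal F_j,\ d_H(f,g)\le\varepsilon\Big\}.$$
We call $T$ *Lipschitz* if $\omega(\varepsilon)\le C\varepsilon$. Both $\theta$ and $\tau$ are Lipschitz on uniformly bounded densities.

**THEOREM 1.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be models on which $\int f\ln f\le D$, where $D\ge1$.*

*(a) Suppose that for each $j\le J$ there is an estimator $S_j$, based on $m$ observations, such that $P_f(|S_j-T(f)|>\rho_j)\le1/4$ for all $f\in\mathcal F_j$. Then for $0<\alpha\le1/2$ there is an estimator $\hat T$, based on at most $CDm^2\ln(2J)\ln(1/\alpha)$ observations with $C$ absolute, such that*
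$$P_f\big\{|\hat T-T(f)|>2\rho_j+\omega(m^{-1/2})\big\}\le\alpha\qquad\text{for all } j\le J,\ f\in\mathcal F_j.\tag{2.1}$$

*(b) If $T$ is Lipschitz, there are estimators $\hat T_n$ such that, for all large $n$ and all $j\le n$,*
$$r(\hat T_n,\mathcal F_j)\le4R_m(T,\mathcal F_j)+Cm^{-1/2},\qquad m=\lfloor c\sqrt n/\ln n\rfloor.$$

The estimator maintains a guess for $f$ and projects it on each model. If the projection on the correct model has the wrong value of $T$, then $S_j$ can detect this with $m$ observations. We turn that test into a new guess which is closer to $f$ by about $1/m$ in relative entropy. Such an improvement is possible only about $Dm$ times.

This kind of argument is familiar from boosting; see Trevisan, Tulsiani and Vadhan (2009). Part (a) of the next lemma reads a test as a bet, as in Shafer (2021). Part (b) is the averaging of predictive densities of Barron (1987).

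For a density $h$ and a Borel set $\Omega\subset[0,1]^m$, define the density
$$h[\Omega]=h^{\otimes m}\big(1+1_\Omega-P_h(\Omega)\big)$$
on $[0,1]^m$. For a density $Q$ on $[0,1]^M$, let $q_i(\cdot\mid x_1,\dots,x_{i-1})$ be its successive conditional densities, set equal to $1$ where they are undefined. Define the random density
$$\bar Q=M^{-1}\sum_{i=1}^Mq_i(\cdot\mid X_1,\dots,X_{i-1}).$$

**LEMMA 1.** *(a) If $P_h(\Omega)\le1/4$ and $P_f(\Omega)\ge3/4$, then $K(f^{\otimes m},h[\Omega])\le mK(f,h)-1/3$.*

*(b) If $Q\ge wQ'$ for a density $Q'$ and a number $w>0$, then*
$$E_fK(f,\bar Q)\le M^{-1}\big\{K(f^{\otimes M},Q')+\ln(1/w)\big\}.$$

*Proof.* The factor $1+1_\Omega-P_h(\Omega)$ is at least $7/4$ on $\Omega$ and at least $3/4$ elsewhere. Its logarithm therefore has $P_f$-expectation at least $\frac34\ln\frac74+\frac14\ln\frac34>\frac13$, which gives (a). Convexity and the chain rule give $E_fK(f,\bar Q)\le M^{-1}K(f^{\otimes M},Q)$, and (b) follows. ∎

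Convexity of the models enters through Theorems 2.1 and 2.2 of Csiszár (1975). If $\mathcal F$ is a model and $\inf_{h\in\mathcal F}K(h,g)<\infty$, then the infimum is attained at a unique $\pi g\in\mathcal F$, and
$$K(f,g)\ge K(f,\pi g)+K(\pi g,g)\qquad\text{for all }f\in\mathcal F.\tag{2.2}$$
When the infimum is infinite, let $\pi g$ be a fixed element of $\mathcal F$.

The map $\pi$ is Borel for our models. Indeed, they are uniformly integrable and hence weakly compact. Joint lower semicontinuity of $K$ then makes $g\mapsto\inf_hK(h,g)$ lower semicontinuous, so $\pi$ has a Borel graph.

*Proof of Theorem 1.* Let $\pi_j$ be the projection on $\mathcal F_j$, and put
$$k=\lceil32\ln(2J)\rceil,\qquad M=km,\qquad t_0=\lceil32Dm\rceil.$$
Start from $g_1\equiv1$. In round $t=1,\dots,t_0$, set
$$h_{jt}=\pi_jg_t,\qquad \Omega_{jt}=\{|S_j-T(h_{jt})|>\rho_j\}\subset[0,1]^m,$$
$$Q_t=\frac1{2J}\sum_{j=1}^J\Big(h_{jt}^{\otimes M}+h_{jt}[\Omega_{jt}]^{\otimes k}\Big).$$
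Compute $g_{t+1}=\bar Q_t$ from $M$ fresh observations. Record $Z_t=T(h_{\hat\jmath t})$, where $\hat\jmath$ is the first index minimizing $K(h_{jt},g_t)$.

Fix $j\le J$ and $f\in\mathcal F_j$, and write
$$K_t=K(f,g_t),\qquad \Delta_t=K(h_{jt},g_t),\qquad \chi_t=1\{|T(h_{jt})-T(f)|>2\rho_j\}.$$
Since $h_{jt}\in\mathcal F_j$, the set $\Omega_{jt}$ has probability at most $1/4$ under $h_{jt}$. If $\chi_t=1$, it has probability at least $3/4$ under $f$.

Apply Lemma 1(b) with $w=1/(2J)$, taking $Q'=h_{jt}[\Omega_{jt}]^{\otimes k}$ if $\chi_t=1$ and $Q'=h_{jt}^{\otimes M}$ otherwise. By Lemma 1(a) and (2.2),
$$E_f(K_{t+1}\mid g_t)\le K_t-\Delta_t-\frac{\chi_t}{3m}+\frac{\ln(2J)}{km}.\tag{2.3}$$
Here $K_1\le D$, so by induction every $K_t$ is integrable and (2.2) applies almost surely. Summing (2.3) over $t$ gives
$$\frac1{t_0}\sum_{t=1}^{t_0}E_f\Big(m\Delta_t+\frac{\chi_t}3\Big)\le\frac{mD}{t_0}+\frac{\ln(2J)}k\le\frac1{16}.\tag{2.4}$$

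Call round $t$ good if $\chi_t=0$ and $m\Delta_t\le1/4$. In a good round,
$$d_H(h_{\hat\jmath t},h_{jt})\le d_H(h_{\hat\jmath t},g_t)+d_H(g_t,h_{jt})\le2\Delta_t^{1/2}\le m^{-1/2},$$
and hence $|Z_t-T(f)|\le2\rho_j+\omega(m^{-1/2})$. In a bad round $m\Delta_t+\chi_t/3\ge1/4$. By (2.4), the expected proportion of bad rounds is at most $1/4$.

Run the procedure $s=\lceil8\ln(1/\alpha)\rceil$ times on independent data, and let $\hat T$ be a median of all the recorded values. By Hoeffding's inequality, at least half of all rounds are bad with probability at most $e^{-s/8}\le\alpha$. The number of observations used is $st_0km$. This proves (a).

For (b), take $J=n$, $\alpha=1/n$ and $\rho_j=2R_m(T,\mathcal F_j)+1/m$. Chebyshev's inequality provides the estimators $S_j$, and for small $c$ the procedure uses at most $n$ observations. Its error never exceeds $\omega(\sqrt2)\le C$, so (2.1) gives the stated risk bound. ∎

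### 2.2. Cross validation for the integral of the squared density.

For $\theta$ the loss is smaller. Given density estimates $\hat f_j$ computed from the first $n_1=\lfloor n/2\rfloor$ observations, define
$$\mathrm{CV}_j=\frac2{n-n_1}\sum_{i>n_1}\hat f_j(X_i)-\|\hat f_j\|^2,\qquad \hat\theta_n=\max_{j\le n}\big(\mathrm{CV}_j-jn^{-1/2}\big).\tag{2.5}$$
Thus $\hat\theta_n$ is the best least squares cross validation score, with a small penalty that allows infinitely many models.

**THEOREM 2.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be models with $0<b_j\le f\le B$ on $\mathcal F_j$. Suppose that $R_n(\theta,\mathcal F_j)=O(n^{-a_j})$, where $0<a_j\le1/2$. Then there are estimates $\hat f_j\in\mathcal F_j$ such that*
$$r(\hat\theta_n,\mathcal F_j)=O\big(n^{-a_j/(2-a_j)}\big)\qquad\text{for every }j.$$

The proof passes from tests to density estimates. The exponent reflects a relation between these two problems that was observed in examples by Gerber and Polyanskiy (2024). Jia and Polyanskiy (2025) proved the relevant inequality, up to logarithms, for orthosymmetric convex Gaussian models. We derive what is needed from Lemma 1.

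*Proof.* Fix one model and drop the index $j$; constants may depend on the model. We first construct $\hat f\in\mathcal F$ from $n_1$ observations with
$$\sup_{f\in\mathcal F}E_f\|\hat f-f\|^4\le Cn^{-2a/(2-a)}.\tag{2.6}$$
For $f,g\in\mathcal F$ we have $\|f-g\|^2/(4B)\le K(f,g)\le\|f-g\|^2/b$.

Let $S_m$ estimate $\theta$ on $\mathcal F$ at rate $m^{-a}$. For $g\in\mathcal F$, the statistic
$$S_m-\frac2m\sum_{i\le m}g(X_i)+\|g\|^2$$
estimates $\|f-g\|^2$ with root mean squared error at most $C_0m^{-a}$. Let $\Omega_{m,g}$ be the event that it exceeds $2C_0m^{-a}$. By Chebyshev's inequality, $P_g(\Omega_{m,g})\le1/4$, and there is a constant $C_1$ such that
$$P_f(\Omega_{m,g})\ge3/4\qquad\text{whenever }f\in\mathcal F\text{ and }mK(f,g)^{1/a}>C_1.\tag{2.7}$$
Increase $C_1$ so that $K^{1/a}\le C_1$ on $\mathcal F\times\mathcal F$.

For $M=2^s$, put
$$Q=w\,g^{\otimes M}+\sum_{i=0}^s2^{-i-2}\,g[\Omega_{M2^{-i},g}]^{\otimes2^i},$$
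where $w\ge1/2$ makes the weights sum to one. A *step* replaces $g$ by $g'=\pi\bar Q$, using $M$ fresh observations. We claim that
$$E_fK(f,g')\le K(f,g)-cK(f,g)^{1/a}+C/M.\tag{2.8}$$

To see this, let $x=MK(f,g)^{1/a}/C_1\le M$. If $x\le1$, apply Lemma 1(b) with $Q'=g^{\otimes M}$ and then (2.2). If $x>1$, choose $0\le i\le s$ with $x/2\le2^i<x$. Then (2.7) applies with $m=M2^{-i}$, and Lemma 1 and (2.2) give
$$M\{E_fK(f,g')-K(f,g)\}\le-2^i/3+(i+2)\ln2\le-x/12+C.$$
In both cases (2.8) follows.

Fix any $\tilde f_0\in\mathcal F$. At stage $s\ge1$, start from $\tilde f_{s-1}$ and make $\lceil M^{1-a}\rceil$ steps with $M=2^s$. Let $\tilde f_s\in\mathcal F$ be the average of the starting points of these steps. Summing (2.8) and using the convexity of $K(f,\cdot)^{1/a}$, we get
$$c\,E_fK(f,\tilde f_s)^{1/a}\le M^{a-1}E_fK(f,\tilde f_{s-1})+C/M.$$
By Jensen's inequality, the numbers $y_s=2^s\sup_fE_fK(f,\tilde f_s)^{1/a}$ satisfy $y_s\le C(1+y_{s-1}^a)$. They are bounded because $a<1$.

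Since $1/a\ge2$, it follows that $E_f\|\tilde f_s-f\|^4\le C2^{-2as}$. The first $s$ stages use at most $C2^{(2-a)s}$ observations. Taking for $\hat f$ the last $\tilde f_s$ available from $n_1$ observations proves (2.6).

Now construct $\hat f_j$ in this way for each model. We have
$$\mathrm{CV}_j=\theta(f)-\|\hat f_j-f\|^2+Y_j,$$
where, given the first $n_1$ observations, $Y_j$ is a centered average of variables bounded by $2B$. Hence $E_fY_j^4\le Cn^{-2}$ uniformly in $j$ and $f$, and
$$E_f(\hat\theta_n-\theta(f))_+^2\le\sum_jE_f(Y_j-jn^{-1/2})_+^2\le\sum_j\frac n{j^2}E_fY_j^4\le\frac Cn.$$
On the other side, for $j\le n$,
$$\theta(f)-\hat\theta_n\le\|\hat f_j-f\|^2+|Y_j|+jn^{-1/2}.$$
For $f\in\mathcal F_j$, these two bounds and (2.6) complete the proof. ∎

### 2.3. Both exponents are sharp.

**THEOREM 3.** *Let $0<a\le1/2$. Put $a^*=a/(2-a)$ if $T=\theta$, and $a^*=a/2$ if $T=\tau$. There are two models $\mathcal G,\mathcal G'$, not depending on $n$ and consisting of densities with $1/2\le f\le3/2$, such that*
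$$R_n(T,\mathcal G)+R_n(T,\mathcal G')=O(n^{-a}),$$
*while for all large $n$*
$$R_n(T,\mathcal G\cup\mathcal G')\ge c\,n^{-a^*}(\ln n)^{-4}.\tag{2.9}$$
*If $a=1/2$, each of the two models admits an estimator that is efficient in the sense of (1.1).*

By Theorems 1 and 2, the bound (2.9) is the minimax rate on the union, up to logarithms.

The densities in the construction encode one vector of mixing weights at many resolutions. Each copy makes almost the same contribution to $T$. A statistician who knows how many copies there are can measure a coarse one and multiply. The two models differ by one copy at the finest resolution, and detecting that copy requires a much larger sample.

We use the random sign perturbations of Ingster (1986), as Efromovich and Low (1996a) do, but retain only a random subset of the sign patterns. The subset is small enough for its patterns to be nearly orthogonal, in the manner of Johnson and Lindenstrauss (1984). It is also large enough to imitate the full mixture, as in the soft covering argument of Wyner (1975).

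A *block* is specified by:

- integers $N\ge1$ and $q\ge2$, and a number $0\le\kappa\le1$;
- disjoint intervals $I_1,\dots,I_q\subset[0,1/2]$;
- positive integers $d_1,\dots,d_q$ and positive numbers $e_1,\dots,e_q$.

We require
$$e_j\le|I_j|/8\quad(j\le q),\qquad d_q\ge100N^2e_q^2.\tag{2.10}$$

Divide $I_j$ into $d_j$ equal cells. On each cell place one full period of a sine wave, normalized in $L_2$ and equal to zero off the cell. Call these functions $\varphi_{j1},\dots,\varphi_{jd_j}$. Let $V_j$ be their span, $\Pi_j$ the orthogonal projection on $V_j$, and $V=V_1\oplus\dots\oplus V_q$.

A *pattern* is a function
$$v=\sum_{j=1}^q e_j^{1/2}u_j,\qquad u_j=d_j^{-1/2}\sum_{\nu=1}^{d_j}\pm\varphi_{j\nu}.$$
Each $u_j$ has norm one, $\int v=0$, and $|v|\le1/2$ by (2.10). For $v\in V$ write
$$\check v(x)=v(1-x),\qquad Lv=v+\kappa\check v,\qquad v'=v-\Pi_qv.$$
Finally, put $H=1+\ln q+N\sum_je_j$.

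**LEMMA 2.** *There are patterns $v_1,\dots,v_M$ with the following properties.*

*(a) Every $v\in\operatorname{conv}\{0,v_1,\dots,v_M\}$ satisfies $\|\Pi_jv\|^2\le e_j$ and, with $C$ absolute,*
$$\left|\frac{\|\Pi_jv\|^2}{e_j}-\frac{\|\Pi_kv\|^2}{e_k}\right|\le C\Big(\frac H{\min(d_j,d_k)}\Big)^{1/2}\qquad(j,k\le q).\tag{2.11}$$

*(b) The mixtures $M^{-1}\sum_i(1+Lv_i)^{\otimes N}$ and $M^{-1}\sum_i(1+Lv_i')^{\otimes N}$ are within $L_1$ distance $1$.*

*Proof.* Let $M=\lceil400\exp(2N\sum_je_j)\rceil$. Choose $v_i=\sum_je_j^{1/2}u_{ij}$, $i\le M$, with all signs independent and fair. By Hoeffding's inequality and a union bound, with probability at least $3/4$,
$$|\langle u_{ij},u_{i'j}\rangle|^2\le2\ln(8qM^2)/d_j\le CH/d_j\qquad\text{for all }j\text{ and }i\ne i'.$$
Let $v=\sum_ip_iv_i$ with $p_i\ge0$ and $\sum_i p_i\le1$. Then $\|\Pi_jv\|^2/e_j=\|\sum_ip_iu_{ij}\|^2\le1$. On the event above, this quantity differs from $\sum_ip_i^2$ by at most $C(H/d_j)^{1/2}$. This gives (a).

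Put $F_i=(1+Lv_i)^{\otimes N}$ and $F_i'=(1+Lv_i')^{\otimes N}$, and let $F$ and $F'$ be their expectations over the signs. We have
$$\int F_i^2=(1+\|Lv_i\|^2)^N\le\exp\Big(2N\sum_je_j\Big)\le M/400.$$
Independence and the Cauchy–Schwarz inequality give $E\|M^{-1}\sum_iF_i-F\|_1\le1/20$. The same holds for the primed densities. With probability at least $4/5$, these two $L_1$ distances therefore sum to at most $1/2$.

It remains to compare $F$ and $F'$. Fix the signs at the levels $j<q$. The density $f_0=1+Lv'$ equals one on $I_q$ and on its reflection. Let $G$ be the average of $(f_0+e_q^{1/2}Lu_q)^{\otimes N}$ over the remaining signs. If $u,\tilde u$ are independent copies of $u_q$, then
$$\int\frac{G^2}{f_0^{\otimes N}}=E\big(1+e_q(1+\kappa^2)\langle u,\tilde u\rangle\big)^N\le\exp(2N^2e_q^2/d_q)\le\exp(1/50).$$
Hence $\|G-f_0^{\otimes N}\|_1<1/2$, and averaging over the fixed signs gives $\|F-F'\|_1<1/2$. Thus (a) and (b) hold together with positive probability. ∎

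Part (b) is used as follows. Suppose that $T$ takes one value at all the densities $1+Lv_i$, and a value differing from it by $\delta$ at all the $1+Lv_i'$. The two error probabilities of any test between the mixtures sum to at least $1/2$. Hence every estimator based on $n\le N$ observations errs by at least $\delta/2$ with probability at least $1/4$ under one of these densities. In particular,
$$R_n\big(T,\{1+Lv_i,\ 1+Lv_i':i\le M\}\big)\ge\delta/4,\qquad n\le N.\tag{2.12}$$

To obtain models that do not depend on $n$, we place infinitely many blocks side by side. The next lemma reduces estimation in such a model to estimation in each block. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**LEMMA 3.** *Let $T(f)=\langle f,Af\rangle$ be $\theta$ or $\tau$, and let $0<a\le1/2$. Let $W_l$, $l\ge l_0$, be finite-dimensional $A$-invariant spaces of bounded functions with integral zero, supported on disjoint sets. Let $\mathcal C_l\subset W_l$ be compact and convex, with $0\in\mathcal C_l$ and $|w|\le1/2$ for $w\in\mathcal C_l$.*

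*Suppose that $\sum_l\varepsilon_l<\infty$, and that for every $l$ and $n\ge2$ there is a symmetric operator $\Gamma_{ln}$ on $W_l$ such that, for all $w\in\mathcal C_l$,*
$$|\langle w,(\Gamma_{ln}-A)w\rangle|+n^{-1}\|\Gamma_{ln}\|_{\rm HS}\le\varepsilon_ln^{-a},\qquad\|w\|+\|\Gamma_{ln}w\|\le\varepsilon_l.\tag{2.13}$$
*Then $\mathcal G=\{1+\sum_lw_l:w_l\in\mathcal C_l\}$ is a model and $R_n(T,\mathcal G)=O(n^{-a})$. If $a=1/2$, there is an efficient estimator on $\mathcal G$.*

*Proof.* The set $\mathcal G$ is convex. Because the supports are disjoint, it is closed and its elements lie between $1/2$ and $3/2$. Also $T(f)=1+\sum_l\langle w_l,Aw_l\rangle$ on $\mathcal G$.

Choose $l_n\to\infty$ so slowly that $\sum_{l\le l_n}\dim W_l=o(n)$. Let $\Gamma$ act as $A$ on $W_l$ for $l\le l_n$, as $\Gamma_{ln}$ on $W_l$ for $l>l_n$, and as zero on the orthogonal complement of these spaces. By (2.13), uniformly on $\mathcal G$,
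$$|1+\langle f,\Gamma f\rangle-T(f)|+n^{-1}\|\Gamma\|_{\rm HS}=o(n^{-a}),\qquad\|1+\Gamma f-Af\|=o(1).\tag{2.14}$$

Let $\gamma(x,y)$ be the kernel of $\Gamma$, and define
$$\hat T_n=1+\frac1{n(n-1)}\sum_{i\ne i'}\gamma(X_i,X_{i'}).$$
Its mean is $1+\langle f,\Gamma f\rangle$. Since $f\le3/2$, the Hoeffding decomposition [see Serfling (1980)] gives
$$\operatorname{Var}_f\hat T_n=4n^{-1}\operatorname{Var}_f\big(\Gamma f(X_1)\big)+O\big(n^{-2}\|\Gamma\|_{\rm HS}^2\big).$$
Both assertions now follow from (2.14). ∎

*Proof of Theorem 3.* For each $l\ge l_0$, put $N=2^l$ and $\delta=N^{-a^*}l^{-4}$. Take a block with $q=2l$, $d_j=2^j$, $|I_j|=l^{-3}$ and $e_1=\dots=e_q=\sigma$, where
$$(\sigma,\kappa)=(\delta,\,0)\quad\text{if }T=\theta,\qquad(\sigma,\kappa)=\big(l^{-4},\,\delta l^4/2\big)\quad\text{if }T=\tau.$$
If $l_0$ is large, the intervals of all the blocks can be chosen disjoint in $[0,1/2]$, condition (2.10) holds, and $H\le CN\sigma l$. For both functionals,
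$$\langle Lv,ALv\rangle=(\delta/\sigma)\|v\|^2,\qquad v\in V.\tag{2.15}$$

Let $W_l=V\oplus\check V$. With the patterns of Lemma 2, put
$$\mathcal C_l=\operatorname{conv}\{0,Lv_1,\dots,Lv_M\},\qquad\mathcal C_l'=\operatorname{conv}\{0,Lv_1',\dots,Lv_M'\}.$$
Form $\mathcal G$ from the $\mathcal C_l$ and $\mathcal G'$ from the $\mathcal C_l'$, as in Lemma 3.

By (2.15), $T(1+Lv_i)=1+q\delta$ and $T(1+Lv_i')=1+(q-1)\delta$. Applying (2.12) to the block with $2^{l-1}<n\le2^l$ proves (2.9).

We now verify (2.13) for both models. Let $p$ be the number of levels in use, so that $p=q$ for $\mathcal C_l$ and $p=q-1$ for $\mathcal C_l'$. Since $\Pi_jLv=\Pi_jv$, identity (2.15) shows that on the set in question
$$\langle w,Aw\rangle=(\delta/\sigma)\sum_{j\le p}\|\Pi_jw\|^2.$$
Put $\mu=H^{1/2}/\sigma$. If $n\le\mu$, take $\Gamma_{ln}=0$. The first expression in (2.13) is then at most $q\delta\le q\delta(\mu/n)^a$.

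If $n>\mu$, put $d=n\sigma H^{1/2}>1$ and $k=\min(p,\lceil\log_2d\rceil)$, and take
$$\Gamma_{ln}=(\delta/\sigma)\big\{\Pi_1+\dots+\Pi_{k-1}+(p-k+1)\Pi_k\big\}.$$
Thus level $k$ stands in for all the finer levels. The bias is zero if $k=p$, and otherwise $d_k\ge d$. From (2.11) and $\sum_{j\le k}d_j\le4d$ we obtain
$$|\langle w,(\Gamma_{ln}-A)w\rangle|\le Cq\delta(H/d)^{1/2},\qquad n^{-1}\|\Gamma_{ln}\|_{\rm HS}\le2q\delta\,\frac{d^{1/2}}{n\sigma}.$$
Both $(H/d)^{1/2}$ and $d^{1/2}/(n\sigma)$ equal $(\mu/n)^{1/2}$, which is at most $(\mu/n)^a$.

For every $n$, the first expression in (2.13) is therefore at most $Cq\delta\mu^an^{-a}$. Since $\mu\le C(Nl/\sigma)^{1/2}$, substituting either choice of parameters gives
$$q\delta\mu^a\le Cl^{-3+5a/2}\le Cl^{-7/4}.$$
Finally, $\|w\|\le(2q\sigma)^{1/2}\le2l^{-3/2}$, and
$$\|\Gamma_{ln}w\|\le q^{3/2}\delta\sigma^{-1/2}\le q^{3/2}\delta^{1/2},$$
which decreases exponentially in $l$. Hence (2.13) holds with $\varepsilon_l=Cl^{-3/2}$, and Lemma 3 completes the proof. ∎

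### 2.4. The Lipschitz classes.

Both models in Theorem 3 were constructed for the purpose. A polynomial loss persists when one of them is a class of Efromovich and Low. This includes values $\beta>1/2$, for which the density itself can be estimated faster than $n^{-1/4}$.

**THEOREM 4.** *Let $1/4<\beta<3/4$. There are $\eta>0$ and a model $\mathcal G$ of densities with $1/2\le f\le3/2$ such that $\theta$ has an efficient estimator on $\mathcal G$, but for all large $n$*
$$R_n(\theta,\mathscr L(\beta)\cup\mathcal G)\ge c\,n^{-1/2+\eta}.$$

*Proof.* The classes $\mathscr L(\beta)$ decrease in $\beta$, so we may assume $\beta>1/2$. Since $\beta<3/4$, we can fix $s$ with $1/2<s<2/(4\beta+1)$. Let $\eta>0$ be small. For $l\ge l_0$, take disjoint blocks with $N=2^l$, $q=2$, $\kappa=0$, $|I_1|=|I_2|=l^{-3}$ and
$$d_1=\lceil N^s\rceil,\quad e_1=N^{-2\beta s-\eta},\qquad d_2=\lceil100N^{1+2\eta}\rceil,\quad e_2=N^{-1/2+\eta}.$$
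For large $l_0$, condition (2.10) holds, $e_1\le e_2$, and $H\le CN^{1/2+\eta}$. Form $\mathcal G$ from the sets $\mathcal C_l=\operatorname{conv}\{0,v_1,\dots,v_M\}\subset W_l=V$.

The function $v_i'$ consists of sine waves of amplitude $(2e_1l^3)^{1/2}$ on cells of length $l^{-3}/d_1$. Its Hölder constant of order $\beta$ is at most
$$2\pi(2e_1l^3)^{1/2}(l^3d_1)^\beta\le Cl^4N^{-\eta/2}.$$
For large $l_0$ this is at most one, so $1+v_i'\in\mathscr L(\beta)$. The lower bound follows from (2.12), with $\delta=e_2$ and $2^{l-1}<n\le2^l$.

It remains to verify (2.13) with $a=1/2$ and $\varepsilon_l=CN^{-\eta}$. On $\mathcal C_l$ we have $\|w\|^2\le2e_2$. There are three ranges of $n$.

If $n\le N^{1-4\eta}$, take $\Gamma_{ln}=0$. The bias is at most $2e_2\le2N^{-\eta}n^{-1/2}$.

If $n\ge N^{1+4\eta}$, take $\Gamma_{ln}=\Pi_1+\Pi_2$. There is no bias, and $n^{-1/2}\|\Gamma_{ln}\|_{\rm HS}\le CN^{-\eta}$.

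In the remaining range, take $\Gamma_{ln}=(1+e_2/e_1)\Pi_1$. By Lemma 2(a),
$$n^{1/2}|\langle w,\Gamma_{ln}w\rangle-\|w\|^2|\le Cn^{1/2}e_2(H/d_1)^{1/2}\le CN^{1/4-s/2+7\eta/2},$$
$$n^{-1/2}\|\Gamma_{ln}\|_{\rm HS}\le CN^{s(4\beta+1)/2-1+4\eta},\qquad\|\Gamma_{ln}w\|\le2N^{\beta s-1/2+3\eta/2}.$$
By the choice of $s$, all three exponents are negative at $\eta=0$. They are therefore at most $-\eta$ when $\eta$ is small enough, and Lemma 3 applies. ∎

### 2.5. Remarks.

The order $m^2$ in Theorem 1(a) is exact, with no logarithmic gap. Fix $\Lambda\ge1$, let $m$ be large, and put $\delta=\Lambda m^{-1/2}$. For $T=\tau$, take a single block with
$$q=2,\quad|I_j|=\tfrac14,\quad e_j=\tfrac1{32},\quad\kappa=16\delta,\quad N=\lfloor m^2/\Lambda^4\rfloor,\quad d_1=\lceil m^2/\Lambda^2\rceil,\quad d_2=N^2.$$
Form the two models as in the proof of Theorem 3. On each, use the statistic from the proof of Lemma 3 with $m$ observations and $\Gamma=32p\delta\Pi_1$. By (2.11) and the variance formula, its risk is at most $Cm^{-1/2}$, with $C$ independent of $\Lambda$. On the union, every estimator based on $N$ observations errs by at least $\Lambda m^{-1/2}/2$ with probability at least $1/4$ at some density. Since $\Lambda$ is arbitrary, $m^2$ cannot be replaced by $o(m^2)$.

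Convexity cannot be dropped from Theorem 1. The functional $\theta$ is constant on $\{1\}$ and on the set of densities with $|f-1|=1/2$. Random sign mixtures on fine partitions show that it has no uniformly consistent estimator on their union.

We have not determined the exact logarithmic factors in the worst-case rates, nor whether $3/4$ is the true threshold in Theorem 4.

## REFERENCES

BALAKRISHNAN, S., KENNEDY, E. H. and WASSERMAN, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

BARRON, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation* (T. M. Cover and B. Gopinath, eds.) 85–91. Springer, New York.

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

CAI, T. T. and LOW, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* **32** 552–576.

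CAI, T. T. and LOW, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

CAI, T. T. and LOW, M. G. (2006). Optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **34** 2298–2325.

CLEANTHOUS, G., GEORGIADIS, A. G. and LEPSKI, O. V. (2024). Adaptive estimation of $\mathbb L_2$-norm of a probability density and related topics I. Lower bounds. arXiv:2405.16515.

CSISZÁR, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

EFROMOVICH, S. and LOW, M. (1996a). On Bickel and Ritov's conjecture about adaptive estimation of the integral of the square of density derivative. *Ann. Statist.* **24** 682–686.

EFROMOVICH, S. and LOW, M. (1996b). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **24** 1106–1125.

GERBER, P. R. and POLYANSKIY, Y. (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inform. Theory* **70**.

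GINÉ, E. and NICKL, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14** 47–61.

INGSTER, YU. I. (1986). On minimax testing of statistical hypotheses for probability distributions in $L_p$. *Theory Probab. Appl.* **31** 384–389.

JIA, Z. and POLYANSKIY, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

JOHNSON, W. B. and LINDENSTRAUSS, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26** 189–206.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

LIU, L., MUKHERJEE, R., ROBINS, J. M. and TCHETGEN TCHETGEN, E. (2021). Adaptive estimation of nonparametric functionals. *J. Mach. Learn. Res.* **22**.

SERFLING, R. J. (1980). *Approximation Theorems of Mathematical Statistics.* Wiley, New York.

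SHAFER, G. (2021). Testing by betting: a strategy for statistical and scientific communication. *J. Roy. Statist. Soc. Ser. A* **184** 407–431.

TREVISAN, L., TULSIANI, M. and VADHAN, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proc. 24th IEEE Conference on Computational Complexity* 126–136.

WYNER, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.
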